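\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\risk}{\mathcal E_V}
\newcommand{\erisk}{\hat{\mathcal E}_V}
\newcommand{\FF}{\mathcal F}
\newcommand{\MM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Risk Bound for Random Maxout Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the generalization bound of Mroueh, Rennie and Goel for random maxout features. We dominate the risk of the learned classifier by one scalar random variable, bound its mean using second moments, and apply concentration once. No covering argument and no uniform bound on the features is needed. The conclusion is also stronger: $37\log(q+1)/\eps^2$ maxout units of pool size $q$ suffice, whatever the ambient or intrinsic dimension of the data. Separately, we correct the formula that the same authors give for the expected kernel.
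\end{abstract}

\section{Introduction}
Random features turn a non-linear learning problem into a linear one: a hidden layer is drawn at random and frozen, and only the output weights are fitted. The basic statistical question is how much risk one pays for having only $m$ hidden units and $N$ examples.

\medskip\noindent\textbf{Kernel Approximation with Random Features.}
A random function $\phi(\cdot,W)$ defines the kernel $K(x,z)=\E\,\phi(x,W)\phi(z,W)$, which can be estimated from independent draws of $W$ \cite{RR07}. Mroueh, Rennie and Goel \cite{MRG} take for $\phi$ a maxout unit \cite{Maxout} with Gaussian weights, that is, the largest of $q$ random projections of $x$.

\medskip\noindent\textbf{Learning with Random Features.}
When $|\phi|\le1$, Rahimi and Recht \cite{RR08} bound the excess risk by $O(1/\sqrt N+1/\sqrt m)$. Maxout units are unbounded. The main theorem of \cite{MRG}, their Theorem 2, extends the bound to them by first controlling $\sup_x|\phi(x,W)|$ over the data set. This takes a net, a covering estimate in terms of the Assouad dimension, a tail bound for Gaussian norms and union bounds. It is followed by a conditional concentration argument in $L^2$ for the approximation error, and by a second concentration argument and a Rademacher bound for the statistical error.

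\medskip\noindent\textbf{Contributions.}
We prove this theorem by studying the single quantity
\begin{equation}\label{eq:Z}
Z=\min_{f\in\hat\FF}\erisk(f)+\max_{f\in\hat\FF}\big(\risk(f)-\erisk(f)\big),
\end{equation}
where $\hat\FF$ is the random hypothesis class and $\risk,\erisk$ are the expected and empirical risks. The risk of any empirical minimizer is at most $Z$. To bound $\E Z$ one only needs the second moment of $\phi(x,W)$ at a fixed $x$. To bound $Z-\E Z$ one does not need the size of the features at all, because $Z$ is an $O(1/\sqrt m)$-Lipschitz function of the Gaussian weights. Of the steps listed above, only the Rademacher bound and one scalar concentration inequality remain. Both are classical, and we include their short proofs.

Section \ref{sec:features} recalls the feature map. It also corrects the kernel formula in Theorem 1 of \cite{MRG}, which is false for $q\ge2$ and plays no part in our proof of the risk bound. Section \ref{sec:learning} states the risk bound and compares it with the original. Section \ref{sec:related} discusses earlier work. The proofs are in the appendices, and Appendix \ref{app:learning} contains the entire proof of the risk bound.

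\section{Random Maxout Features}\label{sec:features}
\begin{definition}[Random Maxout Features \cite{MRG}]
For $x\in\R^d$ and $W=(w_1,\dots,w_q)\in(\R^d)^q$ put
\[
\phi(x,W)=\max_{1\le j\le q}\ip{w_j}{x}.
\]
Draw $W,W^1,\dots,W^m$ independently from the standard Gaussian law on $\R^{dq}$. The feature map is $\Phi(x)=m^{-1/2}\big(\phi(x,W^1),\dots,\phi(x,W^m)\big)$.
\end{definition}

Let $g=(g_1,\dots,g_q)$ be a standard Gaussian vector, $M(g)=\max_jg_j$, and $\sigma^2=\sigma^2(q)=\E M(g)^2$. For every unit vector $x$,
\begin{equation}\label{eq:two}
\E\,\phi(x,W)^2=\sigma^2,\qquad\text{and}\qquad W\mapsto\phi(x,W)\ \text{ is $1$-Lipschitz on $\R^{dq}$}.
\end{equation}
The first holds because the $\ip{w_j}{x}$ are independent standard Gaussians, and the second because $\phi(x,\cdot)$ is a maximum of linear forms of norm one. These are the only properties of $\phi$ behind the risk bound.

The expected kernel $K(x,z)=\E\ip{\Phi(x)}{\Phi(z)}$ is as follows. Write $h_1=\E M(g)$ and $h_2=(\sigma^2-1)/\sqrt2$.

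\begin{theorem}[Maxout Expected Kernel, Corrected]\label{thm:kernel}
Let $x,z\neq0$ and $r=\ip xz/(\nor x\nor z)$. The probability that the same index $j$ maximizes $\ip{w_j}{x}$ and $\ip{w_j}{z}$ is $\kappa_q(r)=\sum_{i\ge0}a_ir^i$, where the $a_i\ge0$ depend only on $q$ and sum to $1$, and
\[
K(x,z)=\nor x\,\nor z\Big(h_1^2+\int_0^r\kappa_q(t)\,dt\Big).
\]
Moreover $a_0=\frac1q$, $a_1=\frac{h_1^2}{q-1}$ for $q\ge2$, and $a_2=\frac{qh_2^2}{(q-1)(q-2)}$ for $q\ge3$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:kernel}. The expansion of $\kappa_q$ is due to Frieze and Jerrum \cite{FJ}.
\end{proof}

\subsection{Discussion of the Corrected Kernel}
The formula stated in \cite{MRG} is $K(x,z)=\sigma^2\ip xz\kappa_q(r)$, which vanishes for orthogonal unit vectors. For such vectors, however, $\phi(x,W)$ and $\phi(z,W)$ are independent, so $K(x,z)=h_1^2>0$ whenever $q\ge2$. The derivation in \cite{MRG} treats the winning projections as centered after conditioning on the winning indices, which they are not. The local behavior observed there does survive. For unit vectors, Theorem \ref{thm:kernel} gives $\E\nor{\Phi(x)-\Phi(z)}^2=2\int_r^1\kappa_q(t)\,dt$, and this is asymptotic to $\nor{x-z}^2$ as $r\to1$.

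\section{Learning with Random Maxout Features}\label{sec:learning}
We work in the setting of \cite{MRG}. Let $\MM\subset\mathbb S^{d-1}$, and let $(x,y)$ be a random point of $\MM\times\{-1,1\}$. The training set consists of $N$ independent copies $(x_i,y_i)$, and all of these points are independent of the weights. For an $L$-Lipschitz loss $V:\R\to[0,1]$ set
\[
\risk(f)=\E_{x,y}V(yf(x)),\qquad \erisk(f)=\frac1N\sum_{i=1}^NV(y_if(x_i)).
\]
Given $C>0$, the comparison class and the hypothesis class are
\[
\FF=\Big\{\E_W\big[\beta(W)\phi(\cdot,W)\big]:\ \sup|\beta|\le C\Big\},\qquad
\hat\FF=\Big\{f_\theta=\frac1m\sum_{\ell=1}^m\theta_\ell\,\phi(\cdot,W^\ell):\ \theta\in[-C,C]^m\Big\}.
\]
In the notation of \cite{MRG}, $\beta=\alpha/p$ and $\theta_\ell=m\alpha_\ell$.

\begin{theorem}[Learning with Random Maxout Features]\label{thm:main}
Let $m,N,q\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training set and the weights, every minimizer $\hat f_N$ of $\erisk$ on $\hat\FF$ satisfies
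\begin{equation}\label{eq:general}
\risk(\hat f_N)-\inf_{f\in\FF}\risk(f)\le\frac{2LC\sigma}{\sqrt N}+\frac{LC\sigma}{\sqrt m}+\Big(\frac2{\sqrt N}+\frac{5LC}{\sqrt m}\Big)\sqrt{2\log(1/\delta)}.
\end{equation}
In particular, if $\eps>0$ and $m\ge37\log(q+1)/\eps^2$, then on the same event
\begin{equation}\label{eq:eps}
\risk(\hat f_N)-\inf_{f\in\FF}\risk(f)\le2LC\sqrt{\frac{\sigma^2(q)}N}+2\sqrt{\frac{2\log(1/\delta)}N}+LC\eps\Big(1+\sqrt{2\log(1/\delta)}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:learning}. Theorem 2 of \cite{MRG} asserts \eqref{eq:eps} with $4LC$ in place of $2LC$, with an extra term $2|V(0)|/\sqrt N$ on the right, and with the smaller probability $1-3\delta-2e^{-cd/4}$. It assumes
\begin{equation}\label{eq:old}
m\ge\frac{C'}{\eps^2}\Big(d_\MM\log\frac{\diam(\MM)\sqrt d}{\delta}+\log(q+1)\Big),
\end{equation}
where $c,C'>0$ are numerical constants and $d_\MM$ is the Assouad dimension of $\MM$. The first summand in \eqref{eq:old} stands for the logarithm of a covering number and must be understood as non-negative (Remark \ref{rem:sign}). Theorem \ref{thm:main} therefore gives the original statement with $C'=37$, and shows that this summand can be deleted.

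\begin{remark}[The sign in \eqref{eq:old}]\label{rem:sign}
The first summand is negative only if $\diam(\MM)<\delta/\sqrt d$. If negative values are allowed, the original statement is false. Take $q=m=C=L=1$ and $V(t)=\min(1,\max(0,1-t))$. Let $\MM=\{x_0,x_1\}$, so that $d_\MM=1$, and let $(x,y)=(x_0,1)$ almost surely. If $x_1$ is close enough to $x_0$, then \eqref{eq:old} holds for every $\eps$. The choice $\beta=\operatorname{sign}\phi(x_0,\cdot)$ gives $\inf_\FF\risk\le1-\sqrt{2/\pi}<0.21$. With probability above $0.38$ we have $|\phi(x_0,W^1)|\le\frac12$, and then every $f\in\hat\FF$ has risk at least $\frac12$. This contradicts the bound when $\delta=0.1$, $d$ and $N$ are large, and $\eps$ is small. Theorem \ref{thm:main} itself holds for every $\MM$.
\end{remark}

\begin{remark}[Bounded data and loss]
Suppose only that $\nor x\le R$ and that $V$ takes values in an interval of length $B$. The same proof gives \eqref{eq:general} with $LCR$ in place of $LC$, and with $2B/\sqrt N$ in place of $2/\sqrt N$ inside the parentheses.
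\end{remark}

\section{Related Work}\label{sec:related}
\textbf{Risk Bounds for Random Features.}
We know of no earlier proof of the maxout bound other than that of \cite{MRG}. The closest argument is that of Rahimi and Recht \cite{RR08} for bounded features. We take from these two papers the choice of coefficients $\theta_\ell=\beta(W^\ell)$, which is Maurey's sampling argument \cite{Pisier81}, and the Rademacher computation, which follows \cite{BM}. Bach \cite{Bach} records the same mean-square sampling estimate and obtains finer bounds from the spectrum of the kernel. Sun, Gilbert and Tewari \cite{SGT} apply his results to ReLU features, made bounded by drawing the weights from a sphere.

Both \cite{RR08} and \cite{MRG} prove that the sampled function concentrates in $L^2$, and this step is why they need a bound on $|\phi|$. The sampled function need not be Lipschitz in the weights, since $\beta$ is merely measurable. We use it only inside an expectation. Concentration is applied after optimizing over $\theta$, when $\beta$ has disappeared.

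\medskip\noindent\textbf{Concentration and Contraction.}
Neither lemma of Appendix \ref{app:learning} is new. Lemma \ref{lem:conc} joins the martingale proof of the bounded differences inequality \cite{McD} to the Maurey--Pisier proof of Gaussian concentration \cite{Pisier86}. See \cite{Kontorovich,MP} for general inequalities with sub-Gaussian differences. Lemma \ref{lem:rad} is symmetrization followed by the contraction principle \cite{LT}, in the one-sided form of \cite{MZ}.

\medskip\noindent\textbf{The Maxout Kernel.}
Liang, Tian and Cheng \cite{LTC} identify $K$ with an arc-cosine kernel for $q=2$, in agreement with Theorem \ref{thm:kernel}, and evaluate it numerically for larger $q$. The integral formula in Theorem \ref{thm:kernel} is an instance of Price's identity \cite{Price}. The Hermite expansion of $\kappa_q$ from \cite{FJ} is studied further in \cite{GM}.

\appendix
\section{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}
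Let $(H_k)_{k\in\mathbb N^q}$ be the orthonormal Hermite basis for the standard Gaussian measure on $\R^q$, and let $|k|=\sum_jk_j$. We use two standard facts (see \cite[Chapter 11]{OD}). If the pairs $(g_j,g_j')$ are independent standard bivariate Gaussians with correlation $r$, then $\E H_k(g)H_{k'}(g')=r^{|k|}\mathbf 1_{k=k'}$. If $u$ is Lipschitz, integration by parts gives $\E\,\partial_ju(g)H_k(g)=\sqrt{k_j+1}\,\E\,u(g)H_{k+e_j}(g)$.

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
By homogeneity take $x,z$ of norm one, and put $g_j=\ip{w_j}x$ and $g_j'=\ip{w_j}z$. Almost everywhere, $\partial_jM$ is the indicator that coordinate $j$ is the largest. Expanding $M=\sum_kc_kH_k$, we get
\[
K(x,z)=\sum_kc_k^2\,r^{|k|},\qquad
\kappa_q(r)=\sum_j\E\,\partial_jM(g)\,\partial_jM(g')=\sum_{k\ne0}|k|\,c_k^2\,r^{|k|-1}.
\]
Thus $a_i\ge0$ and $\sum_ia_i=\kappa_q(1)=1$. Since $c_0=h_1$, termwise integration gives the formula for $K$.

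For the coefficients, let $J=\partial_1M(g)$, $v=\E[Jg]$ and $A=\E[J(gg^\top-I)]$. By symmetry $a_i=q\sum_{|k|=i}(\E JH_k(g))^2$, so
\[
a_0=1/q,\qquad a_1=q\nor v^2,\qquad a_2=\tfrac q2\textstyle\sum_{j,l}A_{jl}^2 .
\]
Symmetry also gives $v_1=h_1/q$, $A_{11}=\sqrt2h_2/q$ and $\operatorname{tr}A=0$. The variable $J$ depends only on the differences $g_j-g_l$, which are jointly independent of $\sum_jg_j$. Hence the entries of $v$, and of each row of $A$, sum to zero. For distinct $j,l\ge2$ it follows that
\[
v_j=-\frac{v_1}{q-1},\qquad A_{1j}=A_{jj}=-\frac{A_{11}}{q-1},\qquad A_{jl}=\frac{2A_{11}}{(q-1)(q-2)}.
\]
Summing the squares gives the stated $a_1$ and $a_2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:learning}
We first prove the two classical tools. Neither uses anything specific to maxout units.

\begin{lemma}[Concentration]\label{lem:conc}
Let $G,U_1,\dots,U_N$ be independent, with $G$ a standard Gaussian vector. Let $Z=Z(G,U_1,\dots,U_N)$ be bounded, measurable and $\Lambda$-Lipschitz in $G$, and suppose that changing one $U_i$ changes $Z$ by at most $b>0$. Then, with probability at least $1-\delta$,
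\[
Z\le\E Z+\big(b\sqrt N+\tfrac\pi2\Lambda\big)\sqrt{2\log(1/\delta)}.
\]
\end{lemma}
\begin{proof}
Put $\tau^2=Nb^2+\pi^2\Lambda^2/4$. By Markov's inequality with $\lambda=\sqrt{2\log(1/\delta)}/\tau$, it suffices to show that $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2\tau^2/2}$. For this we may assume $Z$ smooth in $G$, since mollifying preserves the hypotheses and approximates $Z$ uniformly.

Write $U_0=G$, and let $Z_i$ be $Z$ with $U_i$ replaced by an independent copy. Then $Z-\E Z=\sum_{i=0}^ND_i$, where $D_i=\E[Z-Z_i\mid U_0,\dots,U_i]$. For $i\ge1$, given $U_0,\dots,U_{i-1}$, the difference $Z-Z_i$ is symmetric and bounded by $b$. So by Jensen's inequality,
\[
\E[e^{\lambda D_i}\mid U_0,\dots,U_{i-1}]\le\cosh(\lambda b)\le e^{\lambda^2b^2/2}.
\]
For $i=0$, join the copy $G'$ to $G$ along $G_t=G\sin t+G'\cos t$. For each $t$ the velocity $\dot G_t$ is a standard Gaussian vector independent of $(G_t,U)$, where $U=(U_1,\dots,U_N)$. Since $Z-Z_0=\int_0^{\pi/2}\ip{\nabla_GZ(G_t,U)}{\dot G_t}\,dt$, Jensen's inequality gives
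\[
\E e^{\lambda D_0}\le\E e^{\lambda(Z-Z_0)}\le\frac2\pi\int_0^{\pi/2}\E\exp\Big(\frac{\pi\lambda}2\ip{\nabla_GZ(G_t,U)}{\dot G_t}\Big)dt\le e^{\lambda^2\pi^2\Lambda^2/8}.
\]
Applying these bounds for $i=N,\dots,0$ in turn proves the claim.
\end{proof}

Below, $\theta$ ranges over $[-C,C]^m$, and $s_1,\dots,s_N$ are independent uniform signs, independent of everything else.

\begin{lemma}[Symmetrization and Contraction]\label{lem:rad}
For any fixed weights,
\[
\E\max_\theta\big(\risk(f_\theta)-\erisk(f_\theta)\big)\le\frac{2L}N\,\E\max_\theta\sum_{i=1}^Ns_if_\theta(x_i).
\]
\end{lemma}
\begin{proof}
Let $u_i(\theta)=y_if_\theta(x_i)$, and define $u_i'$ likewise from an independent copy of the sample. By Jensen's inequality, and by exchanging $u_i$ with $u_i'$ whenever $s_i=-1$, the left side is at most
\[
\frac1N\E\max_\theta\sum_is_i\big(V(u_i'(\theta))-V(u_i(\theta))\big)\le\frac2N\E\max_\theta\sum_is_iV(u_i(\theta)).
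\]
Condition on everything except $s_i$, and let $T(\theta)$ be the sum of the other terms. Then
\begin{align*}
2\,\E_{s_i}\max_\theta\big[T(\theta)+s_iV(u_i(\theta))\big]
&=\max_{\theta,\eta}\big[T(\theta)+T(\eta)+V(u_i(\theta))-V(u_i(\eta))\big]\\
&\le\max_{\theta,\eta}\big[T(\theta)+T(\eta)+L|u_i(\theta)-u_i(\eta)|\big]\\
&=2\,\E_{s_i}\max_\theta\big[T(\theta)+s_iLu_i(\theta)\big],
\end{align*}
where the absolute value can be dropped by the symmetry between $\theta$ and $\eta$. So each $V(u_i)$ may be replaced in turn by $Lu_i$. Finally, absorb $y_i$ into $s_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z$ be as in \eqref{eq:Z}. Every empirical minimizer satisfies
\[
\risk(\hat f_N)=\min_\theta\erisk(f_\theta)+\big(\risk(\hat f_N)-\erisk(\hat f_N)\big)\le Z.
\]

\noindent\textbf{Bounding the mean approximation error.}
Fix $f=\E_W[\beta(W)\phi(\cdot,W)]\in\FF$ and put $\theta^*_\ell=\beta(W^\ell)$. For each $x$, the value $f_{\theta^*}(x)$ is an average of $m$ independent variables with mean $f(x)$ and, by \eqref{eq:two}, variance at most $C^2\sigma^2$. Since $f_{\theta^*}$ is independent of the sample,
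\[
\E\min_\theta\erisk(f_\theta)\le\E\,\erisk(f_{\theta^*})=\E\,\risk(f_{\theta^*})\le\risk(f)+L\,\E|f_{\theta^*}(x)-f(x)|\le\risk(f)+\frac{LC\sigma}{\sqrt m}.
\]

\noindent\textbf{Bounding the mean statistical error.}
By \eqref{eq:two}, each sum $\sum_is_i\phi(x_i,W^\ell)$ has second moment $N\sigma^2$. Evaluating the maximum over the cube in Lemma \ref{lem:rad} and averaging over the weights, we obtain
\[
\E\max_\theta\big(\risk(f_\theta)-\erisk(f_\theta)\big)\le\frac{2LC}{Nm}\sum_{\ell=1}^m\E\Big|\sum_{i=1}^Ns_i\phi(x_i,W^\ell)\Big|\le\frac{2LC\sigma}{\sqrt N}.
\]
As $f$ was arbitrary, $\E Z\le\inf_\FF\risk+LC\sigma/\sqrt m+2LC\sigma/\sqrt N$.

\medskip\noindent\textbf{Bounding the deviation.}
Changing one example moves each $\erisk(f_\theta)$ by at most $1/N$, so it moves $Z$ by at most $b=2/N$. Changing the weights $G=(W^1,\dots,W^m)$ to $\tilde G$, with $\theta$ fixed, moves each $f_\theta(x)$ by at most
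\[
\frac Cm\sum_{\ell=1}^m\nor{W^\ell-\tilde W^\ell}\le\frac C{\sqrt m}\nor{G-\tilde G},
\]
by \eqref{eq:two} and Cauchy--Schwarz. Three risks appear in $Z$, and minima and maxima over the fixed cube preserve Lipschitz constants. So $Z$ is Lipschitz in $G$ with constant $\Lambda=3LC/\sqrt m$. Since $3\pi/2<5$, Lemma \ref{lem:conc} gives \eqref{eq:general}.

\medskip
To deduce \eqref{eq:eps}, note that $e^{\sigma^2/4}\le\E e^{M(g)^2/4}\le q\,\E e^{g_1^2/4}=\sqrt2\,q\le(q+1)^2$, so $\sigma^2\le8\log(q+1)$. Also $25<37\log2$. Hence $m\ge37\log(q+1)/\eps^2$ makes both $\sigma/\sqrt m$ and $5/\sqrt m$ at most $\eps$.
\end{proof}

\end{document}
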